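# Limits of Learning Physical Parameters with Gaussian Processes Constrained to Linear Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Processes (GPs) whose realizations solve a linear system of Ordinary Differential Equations (ODEs), such as the LODE-GPs of Besginow and Lange-Hegermann, learn physical parameters by maximizing the marginal likelihood. Such a prior also models the free inputs of the system, and this part of the model is rarely correct. We ask whether a better covariance function can make the learned parameters insensitive to this error.

We consider repeated experiments with all channels recorded continuously in white noise of known level. We allow every family of centered GPs that has realizations dense in the solution set and depends smoothly on the physical parameters and on finitely many identifiable hyperparameters. For a heating system, a bipendulum with unknown lengths, and fully parametrized state space systems with inputs, the answer is negative. Every such family has an open dense set of parameter values at which a generic small error of size $\varepsilon$ in the covariance of the solutions causes an asymptotic bias of at least $c\varepsilon$, with $c>0$ independent of $\varepsilon$.

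The obstruction is the curvature of the family of solution spaces. For controllable systems with one input and two parameters, we give a sufficient test for it based on the Smith normal form. For identifiable state space systems with only one unknown parameter, or with no input, we construct priors that remain consistent under all small errors.

## 1 Introduction

The coefficients of an ODE are often what an experiment is meant to measure, for example heat transfer rates, lengths or gains. Besginow and Lange-Hegermann [1] use the Smith Normal Form (SNF) to construct, for every homogeneous linear ODE system with constant coefficients, a GP with realizations dense in its solutions. Unknown coefficients enter the covariance function of this LODE-GP and are trained with its hyperparameters. In [1], this recovers two parameters of a heating system to within a few percent.

A distinctive feature of LODE-GPs is that they admit systems with free inputs. The ODEs say nothing about these inputs, so the prior has to guess their distribution. One would like the guess to affect the variance of the learned parameters, but not their limit as experiments accumulate. If the LODE-GP lacks this property, one might hope to obtain it from another latent kernel, a nonstationary construction, or more hyperparameters.

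This paper shows that no such repair exists for the heating system of [1], nor for several other systems. We compare the solution spaces for different parameters by parallel transport. If the likelihood has no first order bias, its covariance operator must follow this transport, up to a change of hyperparameters. Transport around a loop in parameter space does not return a solution to itself. A covariance operator has finite dimensional eigenspaces, and we prove that they cannot accommodate the resulting rotations.

The contributions are as follows.

1. We prove a lower bound on the asymptotic bias that applies to every smooth family of centered, exactly constrained GPs with dense realizations and finitely many identifiable hyperparameters (Theorem 1).
2. We give a sufficient symbolic test for this bound, for controllable systems with one input and two parameters. The heating system passes it (Subsection 5.1).
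3. We prove the bound for fully parametrized state space systems with inputs and for the bipendulum, by analytic continuation to non-controllable parameter values (Subsections 5.2 and 5.3).
4. We show that, under regularity and identifiability assumptions, the obstruction disappears with one parameter or without inputs (Theorem 2).

All results concern many experiments, each recorded continuously in white noise, with training over a compact parameter set. They do not contradict the single-trajectory experiment of [1].

## 2 Related Work

Learning coefficients of differential equations by GP marginal likelihood appears in [3]. Algorithmic constructions of exactly constrained priors cover controllable systems [2], all constant coefficient ODEs [1], and constant coefficient partial differential equations [4]. The recent works [5, 6] apply such priors to inverse problems and assess the estimates experimentally. Biases of particular procedures are studied in [7] for Bayesian physics-informed neural networks and in [8] for dynamical models with shared inputs. We know of no earlier limitation that holds for all covariance functions.

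The input of each experiment is an incidental parameter in the sense of Neyman and Scott [9], and the prior is a possibly misspecified [10] model for it. Closest to our question, Battey and Reid [11] give conditions under which a likelihood estimate survives a misspecified nuisance model. Our Lemma 1 is a Gaussian, local condition of this kind. Arellano and Bonhomme [12] characterize priors that reduce the incidental parameter bias in panel models.

The contrast between one and several parameters has a precedent in Cox and Reid [13]. A scalar parameter can be made orthogonal to the nuisance parameters of a given model, while a vector in general cannot. In our problem the nuisance model is not given. It ranges over all Gaussian models on an infinite dimensional solution space, and we have to exclude all of them.

Parallel transport in Hilbert bundles was applied to nuisance parameters by Amari and Kumon [14]. We use Kato's transport [15], whose curvature is that of the Berry phase [16]. Lemma 3 adapts the classical argument on analytic holonomy [17, Ch. II]. Estimation from noisy inputs and outputs is surveyed in [18], and the moment estimator in Subsection 5.1 uses Shinbrot's modulating functions [19].

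## 3 Background

### 3.1 Solution spaces and the Smith normal form

Fix $T>0$. Let $\mathcal H=L^2([0,T],\mathbb R^q)$, and let $H^j$ denote Sobolev spaces on $[0,T]$. A system is a matrix $A_\theta$ over $\mathbb R[\theta][\partial_t]$, with $\theta$ in an open set $\Theta\subset\mathbb R^d$. Write $\operatorname{sol}(A_\theta)$ for its smooth solutions on $[0,T]$, $B_\theta$ for their closure in $\mathcal H$, and $\Pi=\Pi_\theta$ for the orthogonal projector onto $B_\theta$. The symbol $\partial_i$ means $\partial/\partial\theta_i$. We use two classes of systems.

**Regular systems** have the form $A_\theta=\sum_{j\le m}A_j(\theta)\partial_t^j$, where $m\geq1$ and $A_m(\theta)$ has full row rank. The formal adjoint $A^*:H_0^m\to\mathcal H$ is then bounded below. Hence $\Gamma=(AA^*)^{-1}:H^{-m}\to H_0^m$ exists, and $I-A^*\Gamma A$ is the orthogonal projector onto the $L^2$ solutions.

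As $AA^*$ has an invertible leading coefficient, this projector is a bounded operator on every $H^j$, $j\ge0$, and depends analytically on $\theta$. In particular, smooth solutions are dense in the $L^2$ solutions, and
$$\Pi=I-A^*\Gamma A,\qquad (\partial_i\Pi)f=-A^*\Gamma(\partial_iA)f\quad\text{for } f\in B_\theta. \tag{1}$$

**Controllable systems with one input** satisfy $\operatorname{sol}(A_\theta)=V(\partial_t)C^\infty$, where $V$ is the last column of the right base change matrix of the SNF. We assume that $V\in\mathbb R[\theta][s]^q$ and that, for all $\theta\in\Theta$, it has degree $n\ge1$ in $s$ and entries without a common zero. The map $V(\partial_t):H^n\to B_\theta$ is injective by Bézout's identity. Its range is closed because the leading coefficient of $V$ controls the $n$-th derivative. It is therefore an isomorphism, and $\Pi_\theta$ is smooth in $\theta$.

**Example 1.** Our running example is the heating system of [1],
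$$f_1'=-a(f_1-f_2)+u,\qquad f_2'=-b(f_2-f_1),$$
with channels $(f_1,f_2,u)$. It is regular. For $b\ne0$ it is controllable, with $V=(s+b,\;b,\;s^2+(a+b)s)^T$.

### 3.2 Gaussian Processes and their training

An **exact family** consists of centered GPs $g_\xi$, indexed by $\xi=(\theta,\eta)$ in an open subset of $\Theta\times\mathbb R^p$, $p\ge0$, with three properties.

- The realizations of $g_\xi$ lie in $\operatorname{sol}(A_\theta)$ and are dense in it.
- The covariance operator $K_\xi$ on $\mathcal H$ is $C^\infty$ in $\xi$ with respect to the trace norm.
- For fixed $\theta$, the map $\eta\mapsto K_{\theta,\eta}$ is injective.

The range of $K_\xi$ is thus dense in $B_\theta$. The LODE-GP for Example 1 is an exact family, with $\eta$ the signal variance and the lengthscale.

We observe $N$ independent experiments $dY_j=f^{(j)}dt+dW_j$. The $W_j$ are standard Brownian motions in $\mathbb R^q$, independent of the solutions $f^{(j)}$. Any known common noise level reduces to this one by scaling. The $f^{(j)}$ follow a law $Q$ on $\operatorname{sol}(A_{\theta_0})$ with $\mathbb E\|f\|^2<\infty$ and second moment operator $C=\mathbb E[f\otimes f]$. The ODEs therefore hold exactly.

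Continuous records are the favourable case. In Example 1, values at finitely many times can be interpolated by a solution for every $\theta$, so they do not identify $\theta$ without assumptions on the input.

Put $G_\xi=K_\xi(I+K_\xi)^{-1}$. The negative log marginal likelihood relative to pure noise, multiplied by $2/N$, is
$$\log\det(I+K_\xi)-\frac1N\sum_{j=1}^N\langle \dot Y_j,G_\xi \dot Y_j\rangle. \tag{2}$$
Let $(\hat\theta_N,\hat\eta_N)$ minimize (2) over a compact set $\Xi$ of indices with nonempty interior.

Fix an interior point $\xi_0=(\theta_0,\eta_0)$ of $\Xi$ and write $K_0=K_{\xi_0}$. Let $\mathcal S$ be the Banach space of symmetric trace class operators on $B_{\theta_0}$, extended by zero to $\mathcal H$.

- The family is **robust** at $\xi_0$ if $\hat\theta_N\to\theta_0$ almost surely for all $Q$ with $C$ sufficiently close to $K_0$ in $\mathcal S$.
- It is **fragile** at $\xi_0$ if there is a closed proper subspace $\mathcal N\subset\mathcal S$ with the following property. For each $E\in\mathcal S\setminus\mathcal N$ there are $c,\varepsilon_0>0$ such that
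$$\liminf_{N\to\infty}|\hat\theta_N-\theta_0|\ \ge\ c\,\varepsilon\quad\text{almost surely}$$
whenever $0<\varepsilon<\varepsilon_0$ and $C=K_0+\varepsilon E$.

Laws with such $C$ exist. Finite rank operators built from eigenfunctions of $K_0$ are dense in $\mathcal S$, so some lie outside $\mathcal N$. For these, $Q$ can be the Gaussian law obtained by slightly changing the covariance of finitely many Karhunen–Loève coefficients of the prior. A fragile family is therefore not robust.

## 4 A lower bound for all covariance functions

For a controllable system with one input and $d=2$, define
$$L=V(-s)^TV(s),\qquad M_i=V(-s)^T\partial_iV(s),\qquad \Delta=M_1\,\partial_2L-M_2\,\partial_1L,$$
$$r=\partial_1\frac{M_2}{L}-\partial_2\frac{M_1}{L}=\frac{\partial_1M_2-\partial_2M_1}{L}+\frac{\Delta}{L^2}.$$
The system passes the **curvature test** if the following two conditions hold.

- (T1) $\Delta$ and $L$ are coprime in $\mathbb R(\theta)[s]$.
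- (T2) $r$ and its $\theta$-derivatives of all orders generate the field $\mathbb R(\theta,s)$ over $\mathbb R(\theta)$.

**Theorem 1 (Unavoidable bias).** *Let $A_\theta$ be one of the following systems.*

- *(a) A controllable system with one input and two parameters that passes the curvature test, for example the heating system with $b\ne0$.*
- *(b) The system $x'=\Phi x+\Psi u$ with at least one state and at least one input, where $\theta$ consists of all entries of $\Phi$ and $\Psi$.*
- *(c) The bipendulum $\ell_if_i''+gf_i=u$, $i=1,2$, with known $g>0$ and $\theta=(\ell_1,\ell_2)$, $\ell_i>0$.*

*Then every exact family, with any finite number of hyperparameters, is fragile at all points of an open dense subset of the interior of $\Xi$.*

The set $\Xi$ may be an arbitrarily small neighbourhood of any parameter value of interest. The proof rests on four lemmas, which are proved in the appendices. The first detects the bias.

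**Lemma 1.** *The operators $\partial_{\eta_1}G,\dots,\partial_{\eta_p}G$ are linearly independent on an open dense set. If, at an interior point of $\Xi$ in this set, some $\Pi(\partial_iG)\Pi$ is not in their span, then the family is fragile at that point.*

For functions of $\theta$ with values in $B_\theta$, define the covariant derivative $\nabla_i=\Pi\partial_i$. Its curvature is
$$R_{ij}=[\nabla_i,\nabla_j]=\Pi[\partial_i\Pi,\partial_j\Pi]\Pi.$$
For a family $X$ of operators on $B_\theta$, put $D_iX=[\nabla_i,X]$. Let $\mathfrak h_\theta$ be the linear span of all $D_{i_1}\cdots D_{i_k}R_{ij}$, $k\ge0$, at $\theta$. This space depends only on the system.

**Lemma 2.** *Suppose that on a nonempty open set $O$ the operators $\partial_{\eta_j}G$ are linearly independent and*
$$\Pi(\partial_iG)\Pi=\sum_jc_{ij}(\xi)\,\partial_{\eta_j}G\quad\text{for all } i. \tag{3}$$
*Put $Z_i=\partial_i-\sum_jc_{ij}\partial_{\eta_j}$. Let $\xi_1\in O$, and let $F$ be the sum of the eigenspaces of $G_{\xi_1}$ for finitely many positive eigenvalues. Then $F$ extends to a smooth vector bundle $F_\xi\subset B_\theta$ near $\xi_1$ whose sections are closed under all $\Pi Z_i$. Moreover,*
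$$\dim(\mathfrak h_\theta f)\le\dim F+p\quad\text{for all } f\in F_\xi.$$

Call $\theta$ **tame** if the vectors $f$ with $\dim(\mathfrak h_\theta f)<\infty$ are dense in $B_\theta$.

**Lemma 3.** *Let $A_\theta$ be regular on a convex open set. If one point of this set is tame, then all are.*

**Lemma 4.** *Let the system pass the curvature test. Then, in Lemma 2, $\dim F$ is bounded by a constant that depends only on $V$.*

*Proof of Theorem 1.* The points at which Lemma 1 gives fragility form an open set. If this set is not dense in the interior of $\Xi$, then the hypotheses of Lemma 2 hold on some nonempty open $O$. Fix $\xi_1=(\theta^{(1)},\eta^{(1)})\in O$. The operator $G_{\xi_1}$ is compact and has dense range in the infinite dimensional space $B_{\theta^{(1)}}$. The spaces $F$ of Lemma 2 therefore have unbounded dimension and dense union.

In case (a), this contradicts Lemma 4. The heating system passes the test by Subsection 5.1.

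In cases (b) and (c), Lemma 2 shows that $\theta^{(1)}$ is tame. By Lemma 3, all pairs $(\Phi,\Psi)$, respectively all pairs of positive lengths, are tame. Subsections 5.2 and 5.3 exhibit points that are not. ∎

In cases (b) and (c), the exact family need not be defined at the points used in this last step. Analytic continuation is applied to the solution spaces, while the prior is only assumed smooth.

## 5 Evaluation on systems

### 5.1 Heating system – Controllable with two parameters

Use the coordinates $\theta=(\sigma,b)$ with $\sigma=a+b$. Example 1 gives
$$L=s^4-(1+\sigma^2)s^2+2b^2,\qquad M_1=s^3-\sigma s^2,\qquad M_2=2b-s,$$
$$\Delta=(4b-2\sigma)s^3,\qquad r=\Delta/L^2.$$
Condition (T1) holds because $L(0)\neq0$. Furthermore,
$$\frac{\partial_1r}{r}=\frac{-2}{4b-2\sigma}+\frac{4\sigma s^2}{L},\qquad \frac{\partial_2r}{r}=\frac{4}{4b-2\sigma}-\frac{8b}{L}.$$
The generated field thus contains $L$ and $s^2$. It contains $s^3$ because it contains $r$, and hence it contains $s$. This is (T2).

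The bias is a defect of the likelihood, since the data do determine $a$ and $b$. Take $0\neq\varphi\in C_c^\infty(0,T)$ and $w=\langle f_1-f_2,\varphi\rangle$. Every solution satisfies
$$aw=\langle f_1,\varphi'\rangle+\langle u,\varphi\rangle,\qquad bw=-\langle f_2,\varphi'\rangle.$$
Multiplying by $w$ and taking expectations expresses $a$ and $b$ as quotients of second moments. The denominator $\mathbb E w^2$ is positive for all $C$ near $K_0$. Sample moments, minus the known noise contribution, give consistent estimates for all these laws.

### 5.2 State space systems – Non-controllable limit

For regular systems, (1) gives, for $f,\tilde f\in B_\theta$,
$$\langle\tilde f,R_{ij}f\rangle=\langle(\partial_iA)\tilde f,\Gamma(\partial_jA)f\rangle-\langle(\partial_jA)\tilde f,\Gamma(\partial_iA)f\rangle. \tag{4}$$
Along a line in parameter space, every $f\in B_\theta$ extends to a parallel family, that is, one with $\nabla f=0$ (Appendix B). For such a family, $(D^kR)f=\nabla^k(Rf)$. The *degree at $\lambda$* of an exponential polynomial is the degree of the polynomial that multiplies $e^{\lambda t}$.

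Let $A=(\partial_t-\Phi,\,-\Psi)$ and fix a matrix $\Psi_0\ne0$. Let $R$ be the curvature for the directions $(I,0)$ and $(0,\Psi_0)$. On the line $\theta=(\alpha I,0)$, $\alpha>0$,
$$B_\theta=\{(e^{\alpha t}x_0,u): u\in L^2\},$$
and $\Gamma$ is the inverse of $\alpha^2-\partial_t^2$ with Dirichlet conditions. On the input channels, $\nabla$ is simply $\partial_\alpha$. The state of a parallel family is $x=c(\alpha)e^{\alpha t}x_0$ with $c(\alpha)>0$.

By (4) with $\tilde f=(0,\tilde u)$, the input part of $Rf$ is $-\Psi_0^T\Gamma x$. We have
$$\Gamma e^{\alpha t}=-\frac{t}{2\alpha}e^{\alpha t}+c_1(\alpha)e^{\alpha t}+c_2(\alpha)e^{-\alpha t}.$$
If $\Psi_0^Tx_0\ne0$, the input part of $(D^kR)f$ therefore has degree exactly $k+1$ at $\alpha$. These vectors are linearly independent. The condition $\Psi_0^Tx_0\ne0$ defines a nonempty open subset of $B_\theta$, so $(\alpha I,0)$ is not tame.

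### 5.3 Bipendulum – Non-controllable limit

Put $\ell_{1,2}=\ell\pm\delta$ and $P=\ell\partial_t^2+g$. In the orthogonal coordinates $y=(f_1+f_2)/\sqrt2$ and $z=(f_1-f_2)/\sqrt2$, the equations become
$$Py+\delta z''=\sqrt2\,u,\qquad Pz+\delta y''=0.$$
Consider the line $\delta=0$. There $B_\theta$ is the orthogonal sum of
$$B^c=\{(y,0,Py/\sqrt2):y\in H^2\}\quad\text{and}\quad B^u=\{(0,z,0):Pz=0\}.$$
The summands occupy different channels, so $\nabla_\ell$ preserves each of them. Also $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$, where $\Gamma_1$ and $\Gamma_2$ invert $P^2+2$ and $P^2$ on $H_0^2$.

Let $f$ be parallel with $z\neq0$, let $R=R_{\ell\delta}$, and let $w$ be the $y$-channel of $Rf$. We have $(\partial_\ell A)f=(y'',z'')$ and $(\partial_\delta A)f=(z'',y'')$. Applying (4) to $\tilde f\in B^c$ with compactly supported $y$-channel yields
$$(1+\tfrac12P^2)\,w=\big((\Gamma_1-\Gamma_2)z''\big)''.$$
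Put $\lambda=\sqrt{-g/\ell}$, a simple root of $\ell s^2+g$. At $\lambda$, the functions $z''$ and $\Gamma_1z''$ have degree $0$, while $\Gamma_2z''$ has degree $2$. The operator $1+\frac12P^2$ preserves degrees at $\lambda$. Hence $w$ is an exponential polynomial of degree $2$ at $\lambda$.

On the $y$-channel of $B^c$, the derivative $\nabla_\ell$ acts as $\partial_\ell+S$, where $(1+\frac12P^2)Sw=\frac12Pw''$. The operator $S$ does not raise the degree at $\lambda$. The operator $\partial_\ell$ raises it by exactly one, since $d\lambda/d\ell\ne0$. Thus the $y$-channel of $(D_\ell^kR)f$ has degree $k+2$ at $\lambda$, and these vectors are linearly independent. As $z\ne0$ is an open condition, points with $\ell_1=\ell_2$ are not tame.

### 5.4 One parameter or no input – Robust

**Theorem 2 (Robust priors).** *Let $A_\theta$ be regular and let $\theta\mapsto\Pi_\theta$ be injective. In each of the following cases there is an exact family without hyperparameters that is robust at every interior point of every compact $\Xi\subset\Theta$.*

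- *(i) $\Theta$ is an interval in $\mathbb R$, and $\partial_\theta\Pi$ vanishes nowhere.*
- *(ii) $A_\theta$ is square, so there is no free input, and $d$ is arbitrary.*

For a state space system, the assumptions of (i) hold if $\theta\mapsto(\Phi,\Psi)$ is injective with nonvanishing derivative on an interval. This follows from (1), because $x(0)$ and $u(0)$ are arbitrary. In particular, the heating system has a robust prior once either $a$ or $b$ is known.

*Proof.* We use the limit $\mathcal L_C$ of (2) and the formulas of Appendix A. It suffices to show that $\theta_0$ is the only minimizer of $\mathcal L_C$.

(i) Take the LODE-GP at one fixed $\theta_*$, which has dense realizations by [1, Theorem 1]. Push it forward by the transport $U_\theta$ from $\theta_*$ to $\theta$ of Appendix B. This transport solves a linear ODE in the bounded operators on each $H^j$. It is therefore an automorphism of $C^\infty$ that maps $\operatorname{sol}(A_{\theta_*})$ onto $\operatorname{sol}(A_\theta)$. We obtain an exact family with $K_\theta=U_\theta K_{\theta_*}U_\theta^{-1}$.

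With $\Omega=[\partial_\theta\Pi,\Pi]$ we have $\partial_\theta G=[\Omega,G]$ and $\Pi\Omega\Pi=0$. Hence $\Pi(\partial_\theta G)\Pi=0$. For $E=C-K_0\in\mathcal S$, Taylor's formula gives
$$|\operatorname{tr}(E(G_\theta-G_{\theta_0}))|\le c_1\|E\|_1|\theta-\theta_0|^2\quad\text{on }\Xi.$$
The map $\theta\mapsto K_\theta$ is injective because $K_\theta$ determines $\Pi_\theta$. Its derivative is nonzero because $(I-\Pi)\partial_\theta K=(\partial_\theta\Pi)K\ne0$. By (6), $\psi(\theta)\ge c_2|\theta-\theta_0|^2$ on $\Xi$. By (5), $\theta_0$ is the only minimizer when $\|E\|_1<c_2/c_1$.

(ii) The spaces $B_\theta$ have constant finite dimension. Take $K_\theta=\Pi_\theta$, so that $\mathcal L_C(\theta)=\text{const}-\frac12\operatorname{tr}(\Pi_\theta C)$. For $C$ near $K_0$, the range of $C$ is $B_{\theta_0}$. The minimum is then attained exactly when $B_\theta\supset B_{\theta_0}$, that is, when $\theta=\theta_0$. ∎

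## 6 Conclusion

Exactly constrained GPs can represent all solutions of a linear ODE system, but their likelihood need not separate the physics from the inputs. For the systems in Theorem 1, no exact family achieves this separation, even to first order. For identifiable regular systems with one parameter, a LODE-GP followed by parallel transport achieves it locally.

The constant $c$ depends on the family, the point and the direction of the error. We do not bound it uniformly, and the bias may be small in practice. Priors that change with $N$ or have infinitely many hyperparameters are not covered. The curvature test is sufficient but not necessary: the bipendulum has $r=0$. A classification of all systems that admit robust priors remains open.

## Appendices

### A The limiting likelihood and proof of Lemma 1

For a symmetric trace class operator $X=\sum\lambda_ke_k\otimes e_k$ with orthonormal $e_k$, the quadratic form in (2) means
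$$\langle\dot Y,X\dot Y\rangle=\sum_k\lambda_k\Big(\int e_k^T\,dY\Big)^2.$$
It is linear in $X$, has mean $\operatorname{tr}(X(I+C))$, and has $L^1$ norm at most $\|X\|_1(1+\|C\|)$. So $\xi\mapsto\langle\dot Y,G_\xi\dot Y\rangle$ is a smooth $L^1$-valued map. By Sobolev embedding in $\xi$, it has a continuous version with integrable supremum over $\Xi$.

By the strong law of large numbers for random continuous functions on $\Xi$, (2) converges uniformly and almost surely to
$$\mathcal L_C(\xi)=\log\det(I+K_\xi)-\operatorname{tr}(G_\xi(I+C)).$$
Almost surely, every limit point of $(\hat\theta_N,\hat\eta_N)$ thus minimizes $\mathcal L_C$.

With $\psi(\xi)=\mathcal L_{K_0}(\xi)-\mathcal L_{K_0}(\xi_0)$, we have
$$\mathcal L_{K_0+E}(\xi)-\mathcal L_{K_0+E}(\xi_0)=\psi(\xi)-\operatorname{tr}\big(E(G_\xi-G_{\xi_0})\big). \tag{5}$$
Here $\psi=\sum_k(\mu_k-1-\log\mu_k)$, where the $\mu_k$ are the eigenvalues of $(I+K_\xi)^{-1/2}(I+K_0)(I+K_\xi)^{-1/2}$. For $\xi\in\Xi$ they stay in a compact subset of $(0,\infty)$. In Hilbert–Schmidt norm, this and the resolvent identity give
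$$\psi(\xi)\ge c_0\|K_\xi-K_0\|_2^2,\qquad \|G_\xi-G_{\xi_0}\|_2\le\|K_\xi-K_0\|_2, \tag{6}$$
with $c_0>0$.

*Proof of Lemma 1.* The rank of $(\partial_{\eta_j}G)_j$ is locally constant on an open dense set. If it were less than $p$ on an open set, a nonvanishing vector field in the $\eta$-directions would annihilate $G$. This contradicts injectivity in $\eta$.

Now let $\xi_0$ be as in the second claim. Define $\phi:\mathcal S\to\mathbb R^{d+p}$ by letting $\phi(E)$ be the gradient of $\xi\mapsto\operatorname{tr}(EG_\xi)$ at $\xi_0$. Its rank is the dimension of the span of all $\Pi(\partial_iG)\Pi$ and $\Pi(\partial_{\eta_j}G)\Pi=\partial_{\eta_j}G$, which exceeds $p$. Let $\mathsf H$ be the Hessian of $\psi$ at $\xi_0$. Then
$$\mathcal N=\phi^{-1}\big(\mathsf H(\{0\}\times\mathbb R^p)\big)$$
is a closed proper subspace of $\mathcal S$.

Suppose the bias bound fails for some $E\in\mathcal S$. Then, along a sequence $\varepsilon\to0$, there are minimizers $\xi_\varepsilon=(\theta_\varepsilon,\eta_\varepsilon)$ of $\mathcal L_{K_0+\varepsilon E}$ with $\theta_\varepsilon-\theta_0=o(\varepsilon)$. Formulas (5) and (6) give $\|K_{\xi_\varepsilon}-K_0\|_2=O(\varepsilon)$. Compactness and injectivity in $\eta$ imply $\eta_\varepsilon\to\eta_0$. Independence of the $\partial_{\eta_j}G$ improves this to $\eta_\varepsilon-\eta_0=O(\varepsilon)$.

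For small $\varepsilon$, the minimizer is therefore interior and the gradient vanishes there:
$$\mathsf H(\xi_\varepsilon-\xi_0)=\varepsilon\,\phi(E)+O(\varepsilon^2).$$
Dividing by $\varepsilon$ and passing to a convergent subsequence shows that $E\in\mathcal N$. ∎

### B Parallel transport and proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The $c_{ij}$ are smooth by Cramer's rule, and (3) says that $\Pi(Z_iG)\Pi=0$. Choose a contour that separates the given eigenvalues from the rest of the spectrum. Near $\xi_1$, the projector
$$\mathsf P_\xi=\frac1{2\pi\sqrt{-1}}\oint(\lambda-G_\xi)^{-1}d\lambda$$
is smooth and has constant finite rank. Let $F_\xi$ be its range. The resolvent commutes with $\Pi$, so differentiating under the integral gives $\Pi(Z_i\mathsf P)\Pi=0$. For a section $f=\mathsf Pf$, it follows that $\Pi Z_if=\mathsf PZ_if$ is again a section.

On $B_\theta$-valued functions, $\Pi Z_i=\nabla_i-\sum_jc_{ij}\partial_{\eta_j}$. Let $\zeta$ be a vector field in the $\eta$-directions, and let $X$ be an operator family that depends only on $\theta$. Then
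$$[\Pi Z_i,\Pi Z_j]=R_{ij}+[Z_i,Z_j],\qquad[\Pi Z_i,X+\zeta]=D_iX+[Z_i,\zeta].$$
Both brackets of vector fields again point in the $\eta$-directions. By induction, for each generator $X$ of $\mathfrak h_\theta$, some operator $X+\zeta$ preserves the sections of $F$. For a section $f$, we conclude that
$$\mathfrak h_\theta f(\xi)\subset F_\xi+\operatorname{span}_j\partial_{\eta_j}f(\xi).$$
Every vector in $F_\xi$ is the value of a section, so the dimension bound follows. ∎

For a regular system and a segment $\theta(\tau)$, Kato's transport is the solution of
$$\dot U=\Omega U,\qquad U(0)=I,\qquad\Omega=[\dot\Pi,\Pi].$$
It is analytic in $\tau$. It is orthogonal because $\Omega$ is skew. It maps $B_{\theta(0)}$ onto $B_{\theta(\tau)}$ because $\dot\Pi=[\Omega,\Pi]$. For $\varphi(\tau)\in B_{\theta(\tau)}$ we have $\dot\varphi-\Omega\varphi=\Pi\dot\varphi$, and thus
$$\frac d{d\tau}(U^{-1}\varphi)=U^{-1}\Pi\dot\varphi.$$
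In particular, $U(\tau)f$ is parallel for every $f\in B_{\theta(0)}$.

*Proof of Lemma 3.* Join a tame point $\theta(0)$ to any other point by a segment, and let $\mathfrak h_{\theta(0)}f$ be finite dimensional. For a generator $X$, the analytic function $U^{-1}X(\theta(\tau))Uf$ has derivative $U^{-1}(\sum_i\dot\theta_iD_iX)Uf$. Iterating, all its Taylor coefficients at $0$ lie in the closed subspace $\mathfrak h_{\theta(0)}f$. So do all its values. Hence $\mathfrak h_{\theta(\tau)}Uf\subset U\mathfrak h_{\theta(0)}f$, and the orthogonal map $U$ preserves density. ∎

### C Proof of Lemma 4

Let $\mathcal R=\mathbb R[\theta,s,1/L]$. Let $\mathcal A\subset\mathcal R$ be the $\mathbb R[\theta]$-algebra generated by $r$ and its $\theta$-derivatives. By (T2), $s=\alpha/\beta$ for some $\alpha,\beta\in\mathcal A$ with $\beta\neq0$.

We will repeatedly shrink the domain of the bundle $F_\xi$ to a nonempty open subset, which does not change its rank. By (T1), we may assume that, at every $\theta$ in this domain, $\Delta$ and $L$ have no common zero and $\beta$ is a nonzero function of $s$.

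Identify $B_\theta$ with $H^n$ through $V$. Then $\nabla_i=\partial_i+S_i$, where the bounded operator $S_i$ on $H^n$ is determined by
$$(\partial_iV)h-VS_ih\ \perp\ VH^n. \tag{7}$$
The sections of $F$ are closed under $Z_i+S_i$. Testing (7) with compactly supported functions gives, as distributions on $(0,T)$,
$$L(\partial_t)S_ih=M_i(\partial_t)h. \tag{8}$$

**Step 1: the elements of $F_\xi$ are exponential polynomials.** Say that an operator family $X$ has *symbol* $\chi\in\mathcal R$ if $\chi=P/L^k$ for some $k$ and some $P\in\mathbb R[\theta,s]$ with $L(\partial_t)^kXh=P(\partial_t)h$ for all $h\in H^n$. Sums, products and $\theta$-derivatives of such families have the corresponding sums, products and derivatives as symbols. For derivatives, differentiate the defining identity and apply $L(\partial_t)$ once more.

By (8), $S_i$ has symbol $M_i/L$. Commutators have symbol zero. Hence $R_{12}=\partial_1S_2-\partial_2S_1+[S_1,S_2]$ has symbol $r$, and $D_i^jR_{12}$ has symbol $\partial_i^jr$.

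Fix $\theta$ and a root $\kappa$ of $L$. Since $\Delta(\kappa)\ne0$, there is an $i$ with $\partial_iL(\kappa)\ne0$. By induction,
$$\partial_i^jr=\frac{(-1)^j(j+1)!\,\Delta\,(\partial_iL)^j+L\cdot(\text{polynomial})}{L^{j+2}}.$$
These functions have poles of increasing order at $\kappa$, so they are linearly independent.

For $h\in F_\xi$, Lemma 2 gives a nontrivial linear relation among the vectors $(D_i^jR_{12})h$ with $0\le j\le\dim F+p$. Passing to symbols, $h$ is annihilated by a nonzero constant coefficient operator, whose order is bounded uniformly in $\xi$.

Let $\mu_\xi$ be the monic polynomial of least degree such that $\mu_\xi(\partial_t)$ annihilates $F_\xi$. Its degree is bounded. Shrink to a neighbourhood of a point where this degree is maximal. There the degree is constant, and the coefficients of $\mu_\xi$ are the unique solution of a linear system with smooth coefficients. They are therefore smooth.

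Shrinking again, the distinct complex roots of $\mu_\xi$ are smooth and have constant multiplicities. Every section is then an exponential polynomial with these exponents and with smooth coefficients.

**Step 2: the exponents are constant along $Z_1$ and $Z_2$.** Let $\lambda(\xi)$ be a root of $\mu_\xi$ of multiplicity $k+1$. After shrinking, $L(\lambda)$ vanishes either nowhere or everywhere. By minimality of $\mu$, we may also choose a section $h$ in which the coefficient $c$ of $t^ke^{\lambda t}$ vanishes nowhere.

Since $(Z_i+S_i)h$ is a section, the component of $-S_ih$ at $\lambda$ is
$$\big(c\,(Z_i\lambda)\,t^{k+1}+\text{terms of degree at most }k\big)\,e^{\lambda t}.$$
If $L(\lambda)\ne0$, the coefficient of $t^{k+1}e^{\lambda t}$ in (8) gives $Z_i\lambda=0$.

If $L(\lambda)\equiv0$, the coefficient of $t^ke^{\lambda t}$ in (8) gives
$$(k+1)L'(\lambda)Z_i\lambda+M_i(\lambda)=0,$$
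where $L'=\partial L/\partial s$. Differentiating $L(\lambda)=0$ gives $L'(\lambda)Z_i\lambda=-\partial_iL(\lambda)$. Thus $M_i(\lambda)=(k+1)\partial_iL(\lambda)$ for both $i$. This forces $\Delta(\lambda)=0$, which is impossible.

Consequently $\mu$ is coprime to $L$, and $Z_i\mu=0$. Every $\chi\in\mathcal R$ now acts as an operator $\chi(\partial_t)$ on $W_\xi=\ker\mu_\xi(\partial_t)$. The fields $Z_i$ preserve $W_\xi$-valued functions, so $S_ih\in W_\xi$ for every section $h$. By (8),
$$S_ih=(M_i/L)(\partial_t)h. \tag{9}$$

**Step 3: boundary conditions.** Let $\mathcal J$ be the set of all $\rho\in\mathcal R$ such that $(\rho(\partial_t)h)(0)=0$ for all sections $h$, throughout the domain. Apply $Z_i$ to this identity and write $Z_ih=(Z_i+S_i)h-S_ih$. The first term is a section, so by (9) the set $\mathcal J$ is closed under
$$\hat\partial_i=\partial_i-M_i/L.$$
We have $[\hat\partial_1,\hat\partial_2]=-r$ and $[\hat\partial_i,\chi]=\partial_i\chi$ for $\chi\in\mathcal R$. Hence $\mathcal J$ is an $\mathcal A$-module.

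To find a nonzero element of $\mathcal J$, let $v$ be the leading coefficient of $V$. For a section $h$, the function $w=(\partial_iV)h-VS_ih$ is smooth and satisfies $V(-\partial_t)^Tw=0$. Test (7) with a smooth function that vanishes near $T$ and equals $t^{n-1}$ near $0$. Integration by parts leaves only $v^Tw(0)=0$. By (9),
$$\rho_i=v^T\partial_iV-(v^TV)\,M_i/L\ \in\ \mathcal J,\qquad i=1,2.$$

At any fixed $\theta$ in the domain, at least one $\rho_i$ is nonzero. Otherwise $L$ would divide both $(v^TV)M_1$ and $(v^TV)M_2$. At each root of $L$, one of the $M_i$ is nonzero, because $\Delta$ is. So $L$, of degree $2n$, would divide $v^TV$, of degree $n$, which is impossible.

**Step 4: the dimension bound.** Fix $\xi$, a nonzero $\rho=\rho_i$, and a root $\kappa$ of $L$. Let $\mathcal A_\theta\subset\mathbb C(s)$ be the complex algebra generated by the values of $\mathcal A$ at $\theta$. Put
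$$z=\frac1{s-\kappa}=\frac\beta\gamma,\qquad\gamma=\alpha-\kappa\beta\in\mathcal A_\theta\setminus\{0\}.$$
As a rational function of $z$, the function $r$ has a pole at infinity. Therefore $z$ satisfies a monic equation of degree $e=\deg r$ over $\mathbb C[r]$. Since $\gamma^ez^j=\beta^j\gamma^{e-j}$ for $0\le j<e$, we obtain
$$\gamma^e\,\mathbb C[z]\subset\mathcal A_\theta.$$

For $h\in F_\xi$, let $y=(\gamma^e\rho)(\partial_t)h$. By Step 3, $(z^j(\partial_t)y)(0)=0$ for all $j\geq0$. The element $z$ generates the finite dimensional algebra $\mathbb C[s]/(\mu)$, because $s=\kappa+z^{-1}$ and the inverse of a unit is a polynomial in that unit. All derivatives of the exponential polynomial $y$ thus vanish at $0$, so $y=0$.

It follows that $F_\xi$ lies in the kernel of the constant coefficient operator given by the numerator of $\gamma^e\rho$. This numerator is nonzero. Its degree is bounded in terms of $\alpha,\beta,r,\rho_1,\rho_2$, which depend only on $V$. The same bound holds for $\dim F$. ∎
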